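# Learning to Match with Hidden Features: A Sonnenschein–Mantel–Debreu Theorem for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse optimal transport predicts the matching in a new population by assuming that one cost governs all markets. We study what this assumption implies when everyone is matched, the data record finitely many types, and individuals match on unrecorded features. A matching function assigns to each pair of type distributions a table with those marginals. We prove that every continuous, entrywise positive matching function on a compact set of markets is generated exactly by optimal transport with two hidden features and the cost $-\langle x,y\rangle$. The feature distribution of each type is the same in all markets, and the optimal plan is always unique. Without positivity, the same holds up to an arbitrarily small uniform error. One hidden feature does not suffice for this cost, because it forces a testable integral inequality.

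Prediction therefore needs an assumption beyond optimality, and entropic regularization supplies one. For $m\times n$ types, arbitrary hidden features, costs in $[0,1]$ and regularization parameter $\lambda\ge1$, a sample of $mn\,e^{O(\lambda)}$ matched pairs suffices to predict to fixed accuracy in markets drawn from the training distribution. For large $\lambda$, small error and sufficiently many types, $mn\,e^{\Omega(\lambda/\log\lambda)}$ pairs are necessary.

## 1. Introduction

Many questions about marriage, labor and admission markets ask how a matching responds to a change in the population. If more women complete college, for instance, which marriages become more common? Learning to match (Li et al., 2019) answers in two steps. It finds a cost under which the observed table is a regularized optimal transport plan, and it then solves the transport problem with the new marginals. The justification is structural: populations change, but the cost does not.

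Two properties of real data complicate this reasoning, and Li et al. discuss both:

- some of the features on which people match are never recorded;
- individuals are aggregated into types, such as education levels or clusters.

If optimal transport is the right model, it therefore operates on a finer space than the one we observe. One might hope that optimality still constrains the observed tables, so that enough markets would reveal what happens in the next one. The hope is plausible. The cost and the feature distribution of each type are fixed once, and they must account for a continuum of markets that differ only in finitely many mixture weights.

We show that, for positive tables, no such constraint exists beyond continuity and the marginals. All our results concern markets in which everyone is matched.

- **Two features (Theorem 1).** Every positive continuous matching function on a compact set of markets is the exact aggregate of Brenier maps in the plane. This is a counterpart, for matching with transfers, of the Sonnenschein–Mantel–Debreu theorem on aggregate demand.
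- **One feature (Theorem 2).** Assortative matching on a hidden scalar satisfies an inequality that some positive continuous matching functions violate. For the bilinear cost, two is thus the exact threshold.
- **Prediction (Corollary 3 and Theorem 4).** A perfect fit on a compact set of positive markets is compatible with every positive table in a further market. With bounded costs and entropic regularization, prediction within the training distribution becomes possible for arbitrary hidden features. For large $\lambda$, small fixed error and sufficiently many types, the required sample size per table cell is exponential in $\lambda$, up to a logarithm in the exponent.

The proof of Theorem 1 makes the market carry out a computation. A very small part of the population acts as a ReLU network whose input is the pair of marginals. Its output shifts a long row of user blocks against a row of item blocks. The size of the shift determines how types are paired inside each block.

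Section 2 reviews related work and Section 3 recalls the facts about optimal transport that we use. Section 4 introduces the model and states the results. Section 5 constructs the planar model, Section 6 proves the sample complexity bounds, and Section 7 concludes.

## 2. Related Work

We discuss matching, inverse optimal transport, aggregate demand, and the sources of our tools.

### 2.1 Matching

Stable matchings with transfers maximize total surplus (Shapley and Shubik, 1971). Becker (1973) showed that complementarity in one trait leads to assortative matching. Choo and Siow (2006) and Galichon and Salanié (2022) add unobserved heterogeneity under a separability assumption, which forbids the hidden traits of two partners from interacting. Given the distribution of that heterogeneity, one market identifies the surplus.

Echenique et al. (2013) characterize when a single table is stable in the absence of hidden heterogeneity. Fox et al. (2018) identify unobserved complementarities from many markets, using observed match-specific regressors. Fahli and Galichon (2026) list learning and identification across markets among the open directions of the field. We allow hidden traits to interact and ask which dependence of the table on the population is possible. To our knowledge this question has not been answered before.

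### 2.2 Inverse Optimal Transport

Dupuy et al. (2019) estimate a bilinear cost from an entropic plan, and Li et al. (2019) add kernel costs and relaxed marginals. Peyré et al. (2026) study identifiability from unregularized plans. Debouchage et al. (2026) transfer an entropic plan to new marginals without estimating the cost. Bao et al. (2026) fit one cost to several positive tables, and observe that an exact fit requires the tables to be diagonal rescalings of one another. In all these works the cost is a function of recorded variables. Theorem 1 shows that the restriction across tables disappears entirely when it is not. Theorem 4 gives a guarantee that remains valid in that case.

### 2.3 Aggregate Demand

Sonnenschein (1973), Mantel (1974) and Debreu (1974) showed that individual optimization imposes almost nothing on aggregate excess demand. In Debreu's version, every continuous function that is homogeneous of degree zero and obeys Walras' law is an excess demand on any given compact set of positive prices. Our statement is modeled on his, with populations in place of prices. The proof is different.

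### 2.4 Approximation and Learning

The idea of approximating a function with a narrow ReLU network by cutting small caps from a ball is due to Hanin and Sellke (2017). Averaging over shifted partitions, so that each point is near a boundary in few of them, goes back to Kolmogorov (1957). Our blocks make an inner product depend only on a difference of indices, as rotary position embeddings do (Su et al., 2021). The passage from approximation to equality is the usual iteration from the open mapping theorem.

In Section 6, the upper bound combines minimum distance selection (Yatracos, 1985) with a dimension-free sampling estimate in the spirit of Rigollet and Stromme (2025). The lower bound combines Assouad's method with the induced matchings of Fischer et al. (2002). We prove the versions that we need.

## 3. Background and Preliminaries

Write $[m]=\{1,\dots,m\}$, and let $\Sigma_m$ be the probability simplex in $\mathbb R^m$. A *market* is a point $z=(\mu,\nu)$ of $Z=\Sigma_m\times\Sigma_n$. Its set of *tables* is
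$$U(z)=\{\pi\in\mathbb R_+^{m\times n}:\ \pi\mathbf 1=\mu,\ \pi^T\mathbf 1=\nu\}.$$
A market or table is *positive* if all its entries are. Distances between tables are measured in the entrywise norm $\|\cdot\|_1$, so they are at most 2. The Euclidean norm is $|\cdot|$.

### 3.1 Optimal Transport

Consider compactly supported probability measures on $\mathbb R^d$ and the cost $-\langle x,y\rangle$. It has the same optimal couplings as $|x-y|^2$. We use the following standard facts (Brenier, 1991; Villani, 2009).

1. A coupling is optimal if and only if its support is cyclically monotone. In particular, an optimal coupling is *monotone*: any two points $(x,y),(x',y')$ of its support satisfy
$$\langle x-x',\,y-y'\rangle\ge0.\tag{1}$$
2. If the first marginal is absolutely continuous, the optimal coupling is unique.
3. If the marginals converge weakly within a fixed compact set, every weak limit of optimal couplings is optimal.
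4. On the line, the only monotone coupling is the quantile coupling.

### 3.2 Regularized Optimal Transport

Let $\alpha,\beta$ be probability measures on Polish spaces, let $c$ be bounded and measurable, and let $\lambda>0$. The *regularized plan* is the unique coupling that minimizes
$$\int c\,d\gamma+\frac1\lambda\,\mathrm{KL}(\gamma\,\|\,\alpha\otimes\beta).$$
Its density with respect to $\alpha\otimes\beta$ has the form
$$p(x,y)=e^{f(x)+g(y)-\lambda c(x,y)},\tag{2}$$
where $f,g$ are bounded and $p$ integrates to 1 in each variable separately. Conversely, a coupling with a density of this form is the regularized plan (Nutz, 2022).

If $0\le c\le1$, the ratio of $p(x,y)p(x',y')$ to $p(x,y')p(x',y)$ lies in $[e^{-2\lambda},e^{2\lambda}]$. Multiplying out and integrating over $x',y'$ gives
$$e^{-2\lambda}\le p\le e^{2\lambda}.\tag{3}$$

## 4. Learning to Match with Hidden Features

We call the two sides users and items. There are $m$ user types and $n$ item types.

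### 4.1 Modeling the Observed Table

A *model* $\mathcal M$ in dimension $d$ consists of compactly supported probability measures $P_1,\dots,P_m$ and $Q_1,\dots,Q_n$ on $\mathbb R^d$. They are the distributions of the hidden features within each type, and they do not depend on the market.

A *plan* in market $z=(\mu,\nu)$ is a joint law $\gamma$ of a user $(i,x)$ and an item $(j,y)$ with marginals
$$\alpha_z=\sum_i\mu_i\,\delta_i\otimes P_i,\qquad \beta_z=\sum_j\nu_j\,\delta_j\otimes Q_j.$$
We observe only its table, which is the law of $(i,j)$. The plan is *optimal* or *monotone* if the law of $(x,y)$ is, for the cost $-\langle x,y\rangle$.

A model is *finite* if all its measures have finite support. It is *regular* if they are absolutely continuous, the $P_i$ are concentrated on pairwise disjoint open sets $X_i$, and the $Q_j$ are concentrated on pairwise disjoint open sets $Y_j$. In a regular model, types are simply regions of feature space. Every market then has a unique optimal plan, whose table we denote by $F_{\mathcal M}(z)$.

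A *matching function* on $\mathcal K\subset Z$ is a map $F$ with $F(z)\in U(z)$ for all $z\in\mathcal K$. It is positive if all its tables are.

For every regular model, $F_{\mathcal M}$ is a continuous matching function. Indeed, if $z_t\to z$, the optimal couplings converge weakly by facts 2 and 3. Since $X_i\times Y_j$ is open, $\liminf_t F_{\mathcal M}(z_t)_{ij}\ge F_{\mathcal M}(z)_{ij}$. All tables have total mass 1, so every entry converges.

### 4.2 Two Hidden Features

Our main result is the converse.

**Theorem 1.** *Let $\mathcal K\subset Z$ be compact, and let $F$ be a continuous matching function on $\mathcal K$.*

*(a) If $F$ is positive, there is a regular model $\mathcal M$ supported in $[0,1]^2$ such that $F_{\mathcal M}(z)=F(z)$ for every $z\in\mathcal K$.*

*(b) Whether or not $F$ is positive, for every $\epsilon>0$ there is a regular planar model with $\sup_{\mathcal K}\|F_{\mathcal M}-F\|_1\le\epsilon$. There is also a finite planar model whose regularized plans have tables within $\epsilon$ of $F$ throughout $\mathcal K$, for all sufficiently large $\lambda$.*

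The proof is in Section 5. Part (a) covers any collection of positive tables in finitely many distinct markets. Part (b) allows $\mathcal K=Z$.

Positivity cannot be dropped from (a). Suppose a regular model has a diagonal table in one positive market with $\mu=\nu$. Reweighting the diagonal components of that plan does not enlarge its support, so the result is still optimal. The table is therefore diagonal in every market with $\mu=\nu$.

### 4.3 One Hidden Feature

In dimension one, the model is Becker's assortative matching on a hidden index. It has testable implications.

**Theorem 2.** *Let $\mathcal M$ be a regular model on the line, and let $F=F_{\mathcal M}$. Let $D_r\subset D_R$ be concentric closed discs of radii $0<r<R$ that lie in a two-dimensional affine plane and consist of positive markets. Then for all $i,j$,*
$$\frac1r\int_{D_r}\frac{F_{ij}(z)}{\mu_i\nu_j}\,dz\ \le\ \frac1R\int_{D_R}\frac{F_{ij}(z)}{\mu_i\nu_j}\,dz.\tag{4}$$
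*For all $m,n\ge2$, some positive continuous matching function on such a disc is not a uniform limit of matching functions of regular models on the line.*

**Proof.** Let $\Phi_\mu$ and $\Psi_\nu$ be the distribution functions of $\sum_k\mu_kP_k$ and $\sum_l\nu_lQ_l$. Let $E,E'\subset(0,1)$ be the sets of ranks whose quantiles lie in $X_i$ and $Y_j$ respectively. The optimal plan matches equal ranks, so $F_{ij}(z)=\mathrm{Leb}(E\cap E')$.

Draw $x\sim P_i$ and $y\sim Q_j$ independently, and put $V_z=\Phi_\mu(x)-\Psi_\nu(y)$. The two terms have densities $1_E/\mu_i$ and $1_{E'}/\nu_j$. Hence $V_z$ has the continuous density $t\mapsto\mathrm{Leb}(E\cap(E'+t))/(\mu_i\nu_j)$, which is bounded uniformly over $z\in D_R$. In particular,
$$\frac{F_{ij}(z)}{\mu_i\nu_j}=\lim_{h\downarrow0}\frac{\mathbb P(|V_z|\le h)}{2h}.$$

For fixed $x,y$, the function $V_z$ is affine in $z$. So the subset $S=\{z:|V_z|\le h\}$ of our plane is a union of parallel lines. Since $\sqrt{r^2-s^2}/r\le\sqrt{R^2-s^2}/R$ for $|s|\le r$, comparing chords gives
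$$\mathrm{area}(S\cap D_r)/r\le\mathrm{area}(S\cap D_R)/R.$$
Take expectations, divide by $2h$, and let $h\downarrow0$. Dominated convergence gives (4).

For the last claim, take $R=10r$ and a disc $D_R$ on which $\mu_1\le\mu_2$ and $\nu_1\le\nu_2$. Let $\phi:D_R\to[1/100,1]$ be continuous, equal to 1 on $D_r$ and equal to $1/100$ outside $D_{2r}$. Then
$$F(z)=\mu\nu^T-(1-\phi(z))\,\mu_1\nu_1\,(e_1-e_2)(e_1-e_2)^T$$
is a positive continuous matching function with $F_{11}/(\mu_1\nu_1)=\phi$. The left side of (4) is at least twice the right side. Since (4) is preserved under uniform limits, $F$ is not such a limit. ∎

### 4.4 Predicting New Matchings

Write $\pi^\lambda(C,z)$ for the regularized plan between $\mu$ and $\nu$ with cost matrix $C$. This is the prediction made by inverse optimal transport.

**Corollary 3.** *(a) Let $\mathcal K_0$ be a compact set of positive markets, let $z^*\notin\mathcal K_0$, and let $\pi^*\in U(z^*)$ be positive. For any $C$ and $\lambda$, some regular planar model has $F_{\mathcal M}(z)=\pi^\lambda(C,z)$ on $\mathcal K_0$ and $F_{\mathcal M}(z^*)=\pi^*$.*

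*(b) Let $m=n=2$. Suppose a learner sees $N$ independent random markets with their exact tables. For some market distribution and some regular planar model, its expected error in a fresh market from the same distribution is at least $1/4$.*

**Proof.** For (a), the prescribed function is positive and continuous on $\mathcal K_0\cup\{z^*\}$, so Theorem 1 applies.

For (b), use the uniform distribution on $2N$ distinct markets with entries in $[0.4,0.6]$. Give them the tables $\mu\nu^T\pm\frac18(e_1-e_2)(e_1-e_2)^T$ with independent fair signs. Theorem 1 realizes every choice of signs. At least half of the markets are unseen. In each of these the two candidate tables are at distance 1, so the expected error there is at least $1/2$. ∎

We now ask how much regularization restores. Allow the hidden features to lie in arbitrary Polish spaces, and allow any measurable cost $c(i,x,j,y)\in[0,1]$. Let $\mathcal F_\lambda$ be the class of all matching functions obtained as tables of the regularized plans between $\alpha_z$ and $\beta_z$.

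The learner knows $\lambda$. It receives $N$ independent markets $z_t$ from an unknown distribution $\mathcal D$, together with one pair of types $(i_t,j_t)\sim F(z_t)$ from each. It returns a function $\hat F$, whose error is
$$\|\hat F-F\|_{\mathcal D}=\int\|\hat F(z)-F(z)\|_1\,d\mathcal D(z).$$
Let $N^*(m,n,\lambda,\epsilon)$ be the least $N$ for which some learner has expected error at most $\epsilon$ for every $\mathcal D$ and every $F\in\mathcal F_\lambda$.

**Theorem 4.** *There are absolute constants $c_1,c_2,\lambda_0>0$ with the following properties.*

*(a) For all $m,n$, all $\lambda\ge1$ and all $\epsilon\in(0,1]$,*
$$N^*(m,n,\lambda,\epsilon)\le mn\,e^{c_1\lambda}\,\epsilon^{-6}\log(2/\epsilon).$$

*(b) If $\lambda\ge\lambda_0$, $\epsilon<1/40$ and $\min(m,n)\ge e^{\lambda/\log\lambda}$, then*
$$N^*(m,n,\lambda,\epsilon)\ge mn\,e^{c_2\lambda/\log\lambda}.$$

The proof is in Section 6. The upper bound does not depend on the number or the distribution of the hidden features.

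## 5. Derivation of the Planar Model

We first build a finite model in which every monotone plan has approximately the desired table. This part uses only inequality (1). We then pass to regular models and remove the error.

### 5.1 Perturbing and Mixing Models

**Lemma 5.** *For every finite model there is $\varrho>0$ with the following property. Replace each atom by a distribution of the same type and mass, supported within distance $\varrho$ of the atom. Then moving the mass back turns every monotone plan of the new model into a monotone plan of the original model with the same table.*

**Proof.** Take $\varrho$ smaller than half the least distance between distinct locations. Only finitely many quadruples of locations violate (1). For small $\varrho$, each violation persists when the four points move by at most $\varrho$. ∎

**Lemma 6.** *Let $\mathcal M_1,\mathcal M_2,\dots$ be finitely or countably many planar models, and let $w_k>0$ sum to 1. There is a model in $[0,1]^2$ such that, in every market, the table of every monotone plan is $\sum_kw_k\pi_k$, where $\pi_k$ is the table of a monotone plan of $\mathcal M_k$ in that market. The same holds with "optimal" in place of "monotone". The model is regular if all the $\mathcal M_k$ are, and finite if it is built from finitely many finite models.*

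**Proof.** See Appendix A. ∎

### 5.2 Storing Tables in a Block

A *block* consists of finitely supported probability measures $A_1,\dots,A_m$ on $\mathbb R^2$ and $B_1,\dots,B_n$ on $\mathbb R$. Plans and tables are defined as for a model. Given an integer $q$, a user at $(s,\xi)$ has *score* $s+q\xi$. A plan is *$q$-sorted* if it couples the user's score and the item's position monotonically.

One block can store any finite list of tables, indexed by $q$.

**Lemma 7.** *Let $z^1,\dots,z^K\in Z$, let $\pi^k\in U(z^k)$, and let $\eta>0$. There are a block and integers $q_1>\dots>q_K>0$ such that, for every $k$ and every market $z$, every $q_k$-sorted plan in $z$ has a table within $n\|z-z^k\|_1+\eta$ of $\pi^k$.*

**Proof.** See Appendix B. ∎

### 5.3 Letting the Market Select a Table

Let $W$ be even, and let $g_1,\dots,g_W$ be affine functions on $Z$. Consider the ReLU recursion
$$r_0=0,\qquad r_w=(g_w-r_{w-1})_+\quad(1\le w\le W).\tag{5}$$
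The next proposition shows that a planar market can evaluate this recursion and use the result as the index $q$.

**Proposition 8.** *Fix a block, affine functions $g_1,\dots,g_W$ with $W$ even, and $\eta>0$. There is a finite planar model with the following property. In every market $z$ for which $q=r_W(z)$ is an integer, the table of every monotone plan is within $\eta$ of an average of tables of $q$-sorted plans of the block in $z$.*

**Proof.** We assign unnormalized weights to atoms. A user atom of type $i$ and weight $\omega$ has mass $\omega\mu_i$ in market $z$, and similarly for items. Every type will have the same total weight, and dividing by it gives a model.

*Step 1: weights.* Put $g_0=0$. Since $\mu$ and $\nu$ each sum to 1, we can write
$$g_w-g_{w-1}=b_w-a_w,\qquad a_w=\sum_ia_{wi}\mu_i,\quad b_w=\sum_jb_{wj}\nu_j.$$
Adding one constant to all the $a_{wi}$ and $b_{wj}$ preserves this identity. We introduce one more form $b_{W+1}$ with large coefficients. We may thus assume that all coefficients are positive and that
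$$g_w+b_{w+1}\ge0\ \text{ on }Z\qquad(0\le w\le W).\tag{6}$$
Fix $M_0$ larger than all the sums $\sum_wa_{wi}$ and $\sum_wb_{wj}$.

*Step 2: locations.* Let $p_w=-(-3)^w$, which is negative exactly for even $w$. We will choose an integer $M$ and numbers $H,S,\delta>0$, in this order. The model has three parts.

- **Selector.** For $w\in[W]$, place users of each type $i$, with weight $a_{wi}$, at
$$x_w=S^{W+1-w}(p_w,1).$$
For $v\in[W+1]$, place items of each type $j$, with weight $b_{vj}$, at
$$y_v=(p_v,\ H-p_v^2/2).$$
- **Row of blocks.** For $\ell\in[M]$, user block $\ell$ and item block $\ell$ are the images of the $A_i$ and the $B_j$ under
$$(s,\xi)\mapsto(\ell,0)+\delta\,(s+\ell\xi,\ \xi),\qquad t\mapsto(\ell/M,0)+\delta t\,(1,-\ell).$$
Each type has weight 1 in each block, so each block has mass 1 in every market.
- **Padding.** Place users at $(M+1,0)$ and items at $(2,0)$, with weights that bring the total weight of every type to $M+M_0$.

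Choose $M>\max_Zr_W$ so that
$$\frac{2(M_0+\max_Zr_W)}{M+M_0}\le\eta.\tag{7}$$
In Steps 3 to 5 we set $\delta=0$ and fix a monotone plan.

*Step 3: the selector users choose in turn.* Say that $x_w$ *prefers* $y'$ to $y$ if $\langle(p_w,1),y'-y\rangle>0$. We have
$$\langle(p_w,1),y_v\rangle=H+p_w^2/2-(p_v-p_w)^2/2.$$
For large $H$, each $x_w$ therefore prefers every selector item to every other item, and it ranks the selector items by $|p_v-p_w|$.

Let $O_w=\{y_v:1\le v\le w,\ v\equiv w \bmod 2\}$. The distance $|p_v-p_w|$ is less than $3^w$ on $O_w$. It lies in $(3^w,4\cdot3^w]$ on $O_{w+1}$, and it is at least $8\cdot3^w$ for $v\ge w+2$. So $x_w$ prefers $O_w$ to $O_{w+1}$, and prefers $O_{w+1}$ to all the remaining items.

Call a user location $x'$ *later* than $x_w$ if it is not one of $x_1,\dots,x_w$. For such a location, $(x_w-x')/S^{W+1-w}\to(p_w,1)$ as $S\to\infty$. Choose $S$ so large that $\langle x_w-x',y-y'\rangle<0$ whenever $x'$ is later than $x_w$ and $x_w$ prefers $y'$ to $y$. Then (1) gives the following rule.

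> If $x_w$ is matched to $y$ with positive mass, every item that it prefers to $y$ is entirely matched to $x_1,\dots,x_w$.

*Step 4: the selector evaluates (5).* We claim that $x_1,\dots,x_w$ are matched only to $y_1,\dots,y_{w+1}$. We also claim that they leave mass $r_w$ in $O_w$ and mass $g_w+b_{w+1}-r_w$ in $O_{w+1}$. This holds for $w=0$.

Assume it for $w-1$. Since $O_{w+1}=O_{w-1}\cup\{y_{w+1}\}$, the masses available to $x_w$ are
$$g_{w-1}+b_w-r_{w-1}\ \text{ in }O_w,\qquad r_{w-1}+b_{w+1}\ \text{ in }O_{w+1}.$$
Their sum exceeds the mass $a_w$ of $x_w$ by $g_w+b_{w+1}$, which is nonnegative by (6). By the rule, $x_w$ takes nothing outside these two sets, and it takes from $O_{w+1}$ only if it exhausts $O_w$. The mass left in $O_w$ is
$$(g_{w-1}+b_w-r_{w-1}-a_w)_+=r_w.$$
The rest of the excess is left in $O_{w+1}$. This proves the claim.

*Step 5: the output shifts the row.* All remaining users lie on the horizontal axis. By (1), they are coupled monotonically with the first coordinate of the remaining items. From left to right, these items are:

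1. mass $r_W=q$ in $O_W$, at negative first coordinates;
2. the item blocks $1,\dots,M$, each of mass 1;
3. items with first coordinate at least 2.

Since $q$ is an integer, user block $\ell$ is entirely matched to item block $\ell-q$ for $q<\ell\le M$.

*Step 6: inside the blocks.* Choose $\delta>0$ small enough for Lemma 5. The conclusion of Step 5 then holds for every monotone plan of the actual model. For two matched pairs from user block $\ell$ and item block $\ell-q$, the definitions give
$$\langle x-x',y-y'\rangle=\delta^2\,(t-t')\,\big[(s+q\xi)-(s'+q\xi')\big].$$
By (1), the plan between these two blocks is $q$-sorted. The $M-q$ pairs of blocks carry all but a fraction $(M_0+q)/(M+M_0)$ of the mass. Now (7) completes the proof. ∎

We next program the recursion to run a list of linear tests.

**Lemma 9.** *Let $h_1,\dots,h_K$ be affine, let $\tau>0$, and let $q_1>\dots>q_K>0$. There are affine functions $g_1,\dots,g_{4K}$ with the following property. If no $h_l(z)$ lies in $(-\tau,0)$, and $k$ is the largest index with $h_k(z)\ge0$, then $r_{4K}(z)=q_k$.*

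**Proof.** Put $q_{K+1}=0$ and
$$g_{4l-3}=g_{4l-2}=-q_1h_l/\tau,\qquad g_{4l-1}=q_1,\qquad g_{4l}=q_1+q_l-q_{l+1}.$$
Suppose these four steps start from a value $r\in[0,q_1]$. The first two return 0 if $h_l\ge0$, and they return $r$ if $h_l\le-\tau$. The last two add $q_l-q_{l+1}$. By induction $r_{4l}\le q_1-q_{l+1}$, so the starting value is always in the required range. The last reset occurs at $l=k$, and the output is $\sum_{l\ge k}(q_l-q_{l+1})=q_k$. ∎

### 5.4 Uniform Approximation

**Proposition 10.** *Let $F$ be a continuous matching function on a compact set $\mathcal K\subset Z$, and let $\epsilon>0$. There is a finite planar model in which, for every $z\in\mathcal K$, every monotone plan has a table within $\epsilon$ of $F(z)$.*

**Proof.** Choose $\rho>0$ so that for $z,z'\in\mathcal K$,
$$|z-z'|^2\le9\rho\quad\Longrightarrow\quad n\|z-z'\|_1+\|F(z)-F(z')\|_1\le\epsilon/4.\tag{8}$$
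Let $z^1,\dots,z^K\in\mathcal K$ be a $\rho$-net of $\mathcal K$, listed in nondecreasing order of Euclidean norm. Apply Lemma 7 with $\pi^k=F(z^k)$ and $\eta=\epsilon/4$.

Fix an integer $I\ge8K/\epsilon$ and let $\tau=\rho/I$. For each $\iota\in[I]$, define the tests
$$h_k^\iota(z)=\langle z^k,z-z^k\rangle+2\rho+\iota\tau\qquad(k\in[K]).$$
Let $\mathcal M_\iota$ be the model obtained from these tests by Lemma 9 and Proposition 8, again with $\eta=\epsilon/4$.

Fix $z\in\mathcal K$. Call $\iota$ *bad* if some $h_k^\iota(z)$ lies in $(-\tau,0)$. Each $k$ makes at most one $\iota$ bad, so at most $K$ values are bad.

Suppose $\iota$ is not bad, and pick $l$ with $|z-z^l|\le\rho$. All markets have norm at most $\sqrt2$, so $h_l^\iota(z)\ge0$. Let $k\ge l$ be the largest index with $h_k^\iota(z)\ge0$. Then
$$|z-z^k|^2=|z|^2-|z^k|^2-2\langle z^k,z-z^k\rangle\le|z|^2-|z^l|^2+6\rho\le9\rho.$$
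The recursion outputs $q_k$. By Proposition 8, Lemma 7 and (8), every monotone plan of $\mathcal M_\iota$ in market $z$ has a table within $3\epsilon/4$ of $F(z)$.

Mix the $I$ models with equal weights, using Lemma 6. The bad values of $\iota$ add at most $2K/I\le\epsilon/4$ to the error. ∎

### 5.5 Proof of Theorem 1

*Part (b).* Take the finite model of Proposition 10 with accuracy $\epsilon/2$. Replace its atoms by uniform distributions on small disjoint discs nearby. Atoms of different types at one location receive different discs. The result is regular and its optimal plans are monotone, so Lemma 5 gives the first claim.

For the second claim, keep the finite model, and let $J$ be its number of user atoms counted with their types. Every plan satisfies $\mathrm{KL}(\gamma\|\alpha_z\otimes\beta_z)\le\log J$. So the cost of the regularized plan exceeds the optimal cost by at most $(\log J)/\lambda$.

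If the claim failed, it would fail along sequences $\lambda_t\to\infty$ and $z_t\to z\in\mathcal K$ for which the regularized plans converge. The optimal cost is continuous in the market, so the limit is optimal in $z$. Its table is then within $\epsilon/2$ of $F(z)$. This is a contradiction, since $F$ is continuous.

*Part (a).* We construct positive continuous matching functions $R_0=F,R_1,R_2,\dots$ on $\mathcal K$. Given $R_{k-1}$, let $\kappa>0$ be the minimum of its entries over $\mathcal K$. By (b), some regular model $\mathcal M_k$ satisfies $\sup_{\mathcal K}\|F_{\mathcal M_k}-R_{k-1}\|_1\le\kappa/2$. Set
$$R_k=2R_{k-1}-F_{\mathcal M_k}.$$
This function is continuous, has the correct marginals, and has all entries at least $\kappa/2$. By induction,
$$F=\sum_{l=1}^k2^{-l}F_{\mathcal M_l}+2^{-k}R_k.$$
Since $\|R_k(z)\|_1=1$, we obtain $F=\sum_{l\ge1}2^{-l}F_{\mathcal M_l}$ on $\mathcal K$. By Lemma 6, this sum is the matching function of one regular model in $[0,1]^2$. ∎

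## 6. Sample Complexity under Regularization

We now prove Theorem 4.

### 6.1 Upper Bound

The learner splits each type into $K$ equally likely hidden subtypes and fits a cost between subtypes. The following stability estimate shows that $K$ need not depend on $m$, $n$ or the true feature spaces.

**Lemma 11.** *Let $\alpha,\beta$ be finitely supported probability measures, and let $p$ be the density of a coupling with respect to $\alpha\otimes\beta$. Suppose $p$ and $\tilde p$ take values in $[1/\Lambda,\Lambda]$, and $\log(p/\tilde p)$ has the form $f(x)+g(y)$. Then*
$$\|p-\tilde p\|_{L^2(\alpha\otimes\beta)}\le\Lambda^2\Big(\big\|1-\textstyle\int\tilde p\,d\beta\big\|_{L^2(\alpha)}+\big\|1-\int\tilde p\,d\alpha\big\|_{L^2(\beta)}\Big).$$

**Proof.** See Appendix C. ∎

**Proof of Theorem 4(a).** Put $\Lambda=e^{2\lambda+1}$ and $K=\lceil(42\Lambda^3/\epsilon)^2\rceil$, so that $K\ge\lambda^2$. Let $\mathcal G\subset\mathcal F_\lambda$ be the class obtained from hidden features uniform on $[K]$ and costs in $\{0,1/K,\dots,1\}$. Then $\log|\mathcal G|\le mnK^2\log(K+1)$.

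*Approximation.* Let $F\in\mathcal F_\lambda$. Draw $x_{ik}\sim P_i$ and $y_{jl}\sim Q_j$ independently for $k,l\in[K]$. Round $c(i,x_{ik},j,y_{jl})$ down to a multiple $\hat c$ of $1/K$. This defines a random $G\in\mathcal G$.

Fix $z$, and let $p^0$ be the true density (2) evaluated at the sampled points. Put $\tilde p=p^0e^{\lambda(c-\hat c)}$. By (3), $\tilde p\in[1/\Lambda,\Lambda]$ and
$$|\tilde p-p^0|\le\Lambda\lambda/K\le\Lambda/\sqrt K.$$
Given $x_{ik}$, the marginal $\sum_j\nu_jK^{-1}\sum_lp^0_{ik,jl}$ has mean 1 and variance at most $\Lambda^2/K$. The same holds on the other side. Apply Lemma 11 to $\tilde p$ and the density $\hat p$ of the regularized plan of the sampled model. It gives $\mathbb E\|\hat p-\tilde p\|_{L^2}\le4\Lambda^3/\sqrt K$.

The quantity $\mu_i\nu_jK^{-2}\sum_{k,l}p^0_{ik,jl}$ has mean $F_{ij}(z)$. Two of its terms are independent unless they share an index, so its standard deviation is at most $\mu_i\nu_j\Lambda\sqrt{2/K}$. Adding the three errors gives
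$$\mathbb E\|G(z)-F(z)\|_1\le7\Lambda^3/\sqrt K\le\epsilon/6.$$
Integrating over $\mathcal D$, we find $G^*\in\mathcal G$ with $\|G^*-F\|_{\mathcal D}\le\epsilon/6$.

*Selection.* Let $\sigma$ range over the entrywise sign functions $\operatorname{sign}(G'-G'')$ with $G',G''\in\mathcal G$. The learner returns a minimizer $\hat F\in\mathcal G$ of
$$\mathcal L(G)=\max_\sigma\Big|\frac1N\sum_{t=1}^N\big(\langle\sigma(z_t),G(z_t)\rangle-\sigma_{i_tj_t}(z_t)\big)\Big|.$$
Each summand lies in $[-2,2]$ and has mean $\int\langle\sigma,G-F\rangle\,d\mathcal D$. Let $\zeta$ be the largest deviation of these averages from their means, over all $G$ and $\sigma$. Hoeffding's lemma gives $\mathbb E\zeta\le\sqrt{8\log(2|\mathcal G|^3)/N}$.

Taking $\sigma=\operatorname{sign}(\hat F-G^*)$ and using $\mathcal L(\hat F)\le\mathcal L(G^*)$, we get
$$\|\hat F-G^*\|_{\mathcal D}\le\mathcal L(\hat F)+\zeta+\|G^*-F\|_{\mathcal D}\le2\|G^*-F\|_{\mathcal D}+2\zeta.$$
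Hence $\mathbb E\|\hat F-F\|_{\mathcal D}\le\epsilon/2+2\mathbb E\zeta$. This is at most $\epsilon$ for some $N=O(mnK^2\log(K+1)/\epsilon^2)$, which gives the stated bound. ∎

### 6.2 Lower Bound

We hide many unrelated tables in one cost, in such a way that each market exposes a different one. The following construction is a cyclic version of that of Fischer et al. (2002).

**Lemma 12.** *Let $k\ge1$ and $T=4^k$. There is a set $V$ of size $(3k)^{32k}$, with subsets $X_t,Y_t\subset V$ of size $|V|/3$ and perfect matchings $E_t\subset X_t\times Y_t$ for $t\in[T]$, such that $E_s\cap(X_t\times Y_t)=\emptyset$ whenever $s\ne t$.*

**Proof.** See Appendix D. ∎

**Proof of Theorem 4(b).** Apply the lemma with $k=\lfloor\lambda/(2000\log\lambda)\rfloor$. For large $\lambda$ we have $40\log(2|V|)\le\lambda$ and $4T\le\min(m,n)$.

*Markets.* On each side, reserve $T$ *marker* types. Choose $m'\ge m/2$ further user types and $n'\ge n/2$ further item types, with $m',n'$ even, and call them *ordinary*. All hidden features are uniform on $V$. In market $z^t$, marker $t$ has mass $2/5$ on each side, and the ordinary types share the remaining $3/5$ equally. Let $\mathcal D$ be uniform on $z^1,\dots,z^T$.

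Declare exactly the following pairs *compatible*:

- user marker $t$ and an ordinary item with $y\notin Y_t$;
- item marker $t$ and an ordinary user with $x\notin X_t$;
- an ordinary user and an ordinary item with $(x,y)\in\bigcup_sE_s$.

*Baseline.* Give compatible pairs cost 0 and all other pairs cost $1/2$. In the regularized plan for $z^t$, let $\theta$ be the mass of incompatible pairs. Let $w_t$ be the mass of pairs in which both partners are ordinary, and let $w_{ts}$ be the part of that mass on $E_s$. The $E_s$ are disjoint, so $\sum_sw_{ts}\le w_t\le1$.

A plan of cost zero exists. It matches each marker with its compatible partners and matches the rest along $E_t$, with ordinary types paired independently. Its density is at most $2|V|$. Comparing objectives gives
$$\theta\le2\log(2|V|)/\lambda\le1/20.$$

Ordinary users outside $X_t$ have mass $2/5$, and the item marker takes all but at most $\theta$ of it. Ordinary items in $Y_t$ have mass $1/5$. So all but $2\theta$ of these items are matched compatibly with ordinary users in $X_t$. By Lemma 12 such pairs lie in $E_t$. Therefore
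$$w_{tt}\ge1/5-2\theta\ge1/10.\tag{9}$$

*Perturbation.* For each $s$, let $\sigma^s$ be an $m'\times n'$ matrix tiled by $2\times2$ matrices $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, with independent fair signs. For ordinary types $i,j$ and $(x,y)\in E_s$, multiply $e^{-\lambda c}$ by $1+\sigma^s_{ij}/2$. After adding a constant, the new cost still lies in $[0,1]$.

The baseline density does not distinguish among ordinary types, and $\sigma^s$ has zero row and column sums. Multiplying the density by the same factors thus preserves its marginals. By (2), the result is the new regularized plan. For ordinary $i,j$ we obtain
$$F_{ij}(z^t)=\frac1{m'n'}\Big(w_t+\frac12\sum_sw_{ts}\sigma^s_{ij}\Big)\ \ge\ \frac{w_t}{2m'n'}.$$
The other entries do not depend on the signs.

*Testing the signs.* Flipping one tile of $\sigma^s$ changes four entries of $F(z^t)$, each by $w_{ts}/(m'n')$. The $\chi^2$ divergence between the two laws of one observation is therefore at most
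$$\frac1T\sum_t\frac{8w_{ts}^2}{m'n'\,w_t}\le\frac8{Tm'n'}\sum_tw_{ts}.$$
The average of this bound over $s$ is at most $8/(Tm'n')$. Suppose $N\le Tm'n'/16$. By the inequalities of Pinsker and Jensen, the total variation distance $\mathrm{TV}$ between the two laws of the whole sample is at most $1/2$ on average over the tiles.

On the flipped tile in market $z^s$, the two tables are at distance $4w_{ss}/(m'n')$. The error of any learner on that tile, averaged over the two signs, is thus at least $2w_{ss}(1-\mathrm{TV})/(m'n')$. Sum over the $Tm'n'/4$ tiles, giving each market weight $1/T$. By (9), the expected error averaged over all signs is at least $1/40$. Hence
$$N^*>Tm'n'/16\ge4^kmn/64,$$
which proves the claim. ∎

## 7. Conclusion

With two hidden features and a bilinear cost, optimal transport generates every positive continuous matching function on a compact set of markets. With one feature it does not. When features are missing, the predictive content of learning to match therefore comes from assumptions on the hidden heterogeneity, such as separability, a single index, or a bound on the cost relative to the noise. For the last of these, we determined the dependence of the sample size on $\lambda$ up to a logarithm in the exponent, in the range of Theorem 4(b).

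Several questions remain. Our feature distributions have very fine structure, and we do not know which restrictions return under quantitative smoothness assumptions. We have not treated markets in which individuals may stay unmatched. Finally, the learner of Section 6 uses exhaustive search, and we make no claim that its dependence on $\epsilon$ is optimal.

## Appendix A. Proof of Lemma 6

Applying the same translation and positive dilation to both sides of a model preserves monotone plans, optimal plans and tables. Move $\mathcal M_k$ in this way into the open disc $D_k$ with center $(2^{-k},1/2)$ and radius $2^{-k}/100$. Define $P_i=\sum_kw_kP_i^k$ and $Q_j=\sum_kw_kQ_j^k$. Regularity and finiteness are inherited as stated. In every market, $D_k$ contains user mass $w_k$ and item mass $w_k$.

Suppose a monotone plan moves mass between different discs, and let $k$ be the least index involved. Since $D_k$ is balanced, mass both leaves and enters it. So the support contains pairs $(x,y)$ and $(x',y')$ with $x,y'\in D_k$ and with $x',y$ in discs of larger index. Both $x-x'$ and $y'-y$ lie in the cone $\{v:|v_2|<v_1\}$. Their inner product is therefore positive, which contradicts (1).

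The plan thus has the form $\sum_kw_k\gamma_k$, where $\gamma_k$ is a monotone plan of the copy of $\mathcal M_k$. If the plan is optimal, so is each $\gamma_k$, since otherwise that component could be improved. ∎

## Appendix B. Proof of Lemma 7

*Construction.* Write $\pi^k_{ij}=\mu^k_i\kappa^k_{ij}$, where $\kappa^k$ is row-stochastic. Choose an integer $R$ and labels $J_k:[m]\times[R]\to[n]$ such that the frequencies $\tilde\kappa^k_{ij}=\#\{r:J_k(i,r)=j\}/R$ satisfy
$$\sum_j|\tilde\kappa^k_{ij}-\kappa^k_{ij}|\le\frac\eta{2n}\qquad\text{for all }i,k.$$

Choose numbers $\xi_{ir}\in(0,1)$ that, together with 1, are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vector of fractional parts $(\{q\xi_{ir}\})_{i,r}$ visits every open box of the unit cube for infinitely many positive integers $q$. We can therefore choose $q_K<\dots<q_1$ with
$$\frac{J_k(i,r)-1}{2n}<\{q_k\xi_{ir}\}<\frac{J_k(i,r)}{2n}\qquad\text{for all }i,r,k.\tag{10}$$
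Take an integer $L>\max(2q_1,8q_1/\eta)$. Let $A_i$ be uniform on the $2RL$ points $(s,\pm\xi_{ir})$ with $s\in[L]$ and $r\in[R]$. Let $B_j$ be uniform on the $2L$ points $s\pm j/(3n)$ with $s\in[L]$.

*The plan splits into intervals.* Fix $k$, a market $z$ and a $q_k$-sorted plan. Put $d_{ir}=\lfloor q_k\xi_{ir}\rfloor$, so that $0\le d_{ir}<q_1$. The point $(s,\pm\xi_{ir})$ has score $s\pm(d_{ir}+\{q_k\xi_{ir}\})$, and the fractional part lies in $(0,1/2)$.

Let $u$ be an integer with $q_1<u\le L-q_1$. The users with score below $u-1/2$ have mass
$$\sum_{i,r}\frac{\mu_i}{2RL}\big[(u-1-d_{ir})+(u-1+d_{ir})\big]=\frac{u-1}L.$$
The items below $u-1/2$ have the same mass. Each of the intervals $(u-1/2,u)$ and $(u,u+1/2)$ contains exactly one user score for each $(i,r)$ and exactly one item point for each $j$. Each interval therefore has mass $1/(2L)$ on both sides. The quantile coupling matches the users in each of these intervals to the items in the same interval.

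*The table in one interval.* Normalize the mass of the interval to 1. The joint law of a user's type and label is $\tilde\pi_{ij}=\mu_i\tilde\kappa^k_{ij}$. Let $\nu'$ be the law of the label, and put $\Delta=\|z-z^k\|_1+\eta/(2n)$. Then
$$\|\tilde\pi-\pi^k\|_1\le\|\mu-\mu^k\|_1+\eta/(2n)\le\Delta,\qquad\|\nu'-\nu\|_1\le\Delta.$$

By (10), a user with a larger label is farther from $u$. Likewise, an item with a larger type is farther from $u$. So the label and the partner's type follow the quantile coupling of $\nu'$ and $\nu$. They differ only when the common rank lies between the $j$-th partial sums of $\nu'$ and $\nu$ for some $j<n$. This event has probability at most $(n-1)\Delta/2$. The table in the interval is thus within $(n-1)\Delta$ of $\tilde\pi$, and hence within $n\Delta$ of $\pi^k$.

These intervals carry all but $2q_1/L$ of the mass. The total error is at most $n\Delta+4q_1/L\le n\|z-z^k\|_1+\eta$. ∎

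## Appendix C. Proof of Lemma 11

Write $h=\log(p/\tilde p)=f(x)+g(y)$, normalized so that $\int g\,d\beta=0$. Then $\|h\|^2=\|f\|^2+\|g\|^2$ in the respective $L^2$ norms. Put $a=1-\int\tilde p\,d\beta$ and $b=1-\int\tilde p\,d\alpha$. The mean value theorem gives $(p-\tilde p)h\ge h^2/\Lambda$ and $|p-\tilde p|\le\Lambda|h|$. Therefore
$$\frac{\|h\|^2}{\Lambda}\le\iint(p-\tilde p)h\,d\alpha\,d\beta=\int fa\,d\alpha+\int gb\,d\beta\le\|h\|\,(\|a\|+\|b\|).$$
It follows that $\|p-\tilde p\|\le\Lambda\|h\|\le\Lambda^2(\|a\|+\|b\|)$. ∎

## Appendix D. Proof of Lemma 12

The fraction of words in $[16]^{2k}$ that agree with a given word in more than $k$ positions is at most $2^{2k}16^{-k}=4^{-k}$. Greedy selection therefore gives $T=4^k$ words, any two of which agree in at most $k$ positions. Their graphs are sets $S_t\subset[2k]\times[16]$ with $|S_t|=2k$ and $|S_s\cap S_t|\le k$ for $s\ne t$.

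Let $V=\mathbb Z_{3k}^{[2k]\times[16]}$ and $\phi_t(x)=\sum_{a\in S_t}x_a\in\mathbb Z_{3k}$. Define
$$X_t=\phi_t^{-1}\{0,\dots,k-1\},\qquad Y_t=\phi_t^{-1}\{2k,\dots,3k-1\},\qquad E_t=\{(x,x+1_{S_t}):x\in X_t\}.$$
The map $\phi_t$ is a surjective homomorphism, so $X_t$ and $Y_t$ have size $|V|/3$. Adding $1_{S_t}$ raises $\phi_t$ by $2k$, so $E_t$ is a perfect matching between them. For $s\ne t$, adding $1_{S_s}$ raises $\phi_t$ by at most $k$. It sends $X_t$ into $\phi_t^{-1}\{0,\dots,2k-1\}$, which is disjoint from $Y_t$. ∎
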